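# Exact Margin Transfer to Random Spanning Trees of Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the theorem of Marchand, Su, Morvant, Rousu and Shawe-Taylor that a sample of random spanning trees retains most of the margin of a Markov network on the complete graph. Dividing each edge weight equally among the sampled trees that contain the edge reproduces the score function exactly, up to a scale factor. Controlling this factor only requires counting edges. The argument proves the theorem with its original constants for all parameter values. It also reduces the number of trees from quadratic to nearly linear in the number of labels.

## 1 Introduction

Approximating a score function uniformly over arbitrary inputs and exponentially many outputs looks like a problem of uniform convergence. But a score that is linear in its weights is determined by those weights, and if they can be matched exactly, nothing is left to approximate. This paper applies that observation to the main theorem of Marchand et al. [1, Theorem 4]. The theorem says that, with high probability, some combination of predictors on a sample of spanning trees nearly attains the margins of a given predictor on the complete graph.

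We first show that any collection of trees covering all the edges can realize a positive multiple of the complete-graph score. The multiple is close to one when all edges are covered about equally often. A binomial tail estimate, proved here from Markov's inequality, then shows that a random sample has this property. These two facts give the theorem. No result of [1] is used.

To our knowledge, the only earlier proof is the PAC-Bayesian one in [1]. The ingredients of ours are not new. Writing a Markov network exactly as a combination of trees that cover its edges is the starting point of tree-reweighted inference [2, Section III-A] and of dual decomposition [3], where sharing a potential equally among trees is a standard device. The tail estimate is Chernoff's method [4], which has also been applied to random spanning trees in graph sparsification [5]. The edge probability $2/\ell$ appears in [1], as do the edge counts, although the counts serve there in the dual optimization problem. Our contribution is to notice that the norm of the equally shared decomposition is all that the margin theorem requires.

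## 2 Definitions and Assumptions

We work in the setting of [1]. The input space $\mathcal X$ is arbitrary. The output space $\mathcal Y$ is a finite set of at least two multilabels $\mathbf y=(y_1,\dots,y_\ell)$, with $\ell\ge2$, and $G$ is the complete graph on the $\ell$ labels. The feature vector $\boldsymbol\phi(x,\mathbf y)=(\boldsymbol\phi_e(x,\mathbf y))_{e\in G}$ has one block per edge. It is *normalized*: every block has squared norm $\binom\ell2^{-1}$, so that $\|\boldsymbol\phi(x,\mathbf y)\|=1$. A predictor $\mathbf w=(\mathbf w_e)_{e\in G}$ has *score* and *margin*

$$F(\mathbf w,x,\mathbf y)\stackrel{\rm def}{=}\langle\mathbf w,\boldsymbol\phi(x,\mathbf y)\rangle,\qquad \Gamma(\mathbf w,x,\mathbf y)\stackrel{\rm def}{=}\min_{\mathbf y'\ne\mathbf y}\,[F(\mathbf w,x,\mathbf y)-F(\mathbf w,x,\mathbf y')].$$

If $\|\mathbf w\|=1$, then $|F|\le1$ and $|\Gamma|\le2$.

For a spanning tree $T$, let $\boldsymbol\phi_T$ be $\boldsymbol\phi$ with the blocks outside $T$ set to zero. Since $T$ has $\ell-1$ edges, $\hat{\boldsymbol\phi}_T\stackrel{\rm def}{=}\sqrt{\ell/2}\,\boldsymbol\phi_T$ is a unit vector. We write $\mathcal T=(T_1,\dots,T_n)\sim\mathcal U(G)^n$ for $n$ independent, uniformly distributed spanning trees of $G$.

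A *unit-norm conical combination* $(\mathcal W,\mathbf q)$ on $\mathcal T$ consists of unit vectors $\hat{\mathbf w}_{T_i}$ supported on the trees $T_i$, and coefficients $q_i\ge0$ with $\sum_iq_i^2=1$. Its score is

$$F_{\mathcal T}(\mathcal W,\mathbf q,x,\mathbf y)\stackrel{\rm def}{=}\frac1{\sqrt n}\sum_{i=1}^nq_i\langle\hat{\mathbf w}_{T_i},\hat{\boldsymbol\phi}_{T_i}(x,\mathbf y)\rangle .$$

Its margin $\Gamma_{\mathcal T}(\mathcal W,\mathbf q,x,\mathbf y)$ is defined from $F_{\mathcal T}$ as $\Gamma$ is from $F$. Since $\sum_iq_i\le\sqrt n$, we again have $|F_{\mathcal T}|\le1$ and $|\Gamma_{\mathcal T}|\le2$.

Finally, let $N_e$ be the number of indices $i$ with $e\in T_i$. The average of these counts over the edges is $\mu\stackrel{\rm def}{=}2n/\ell$.

*Complete proofs follow in the supplementary material.*

## 3 Sharing Edge Weights among Random Spanning Trees

Any vectors $\mathbf v_i$ supported on $T_i$ with $\sum_i\|\mathbf v_i\|^2=1$ define a unit-norm conical combination. Take $q_i=\|\mathbf v_i\|$ and $\hat{\mathbf w}_{T_i}=\mathbf v_i/q_i$, or any unit vector on $T_i$ if $q_i=0$. Because $\langle\mathbf v_i,\hat{\boldsymbol\phi}_{T_i}\rangle=\sqrt{\ell/2}\,\langle\mathbf v_i,\boldsymbol\phi\rangle$, its score is

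$$F_{\mathcal T}(\mathcal W,\mathbf q,x,\mathbf y)=\frac1{\sqrt\mu}\Big\langle\sum_{i=1}^n\mathbf v_i,\ \boldsymbol\phi(x,\mathbf y)\Big\rangle. \tag{1}$$

Thus we want $\sum_i\mathbf v_i$ to be a multiple of $\mathbf w$. We achieve this by giving the share $\mathbf w_e/N_e$ to each tree that contains $e$, and then normalizing.

**Lemma 1.** *Suppose that $\|\mathbf w\|=1$ and that $N_e\ge1$ for every edge. Then some unit-norm conical combination on $\mathcal T$ satisfies $F_{\mathcal T}=cF$ and $\Gamma_{\mathcal T}=c\,\Gamma$ on all of $\mathcal X\times\mathcal Y$, for a constant $c>0$ with*
$$\min_e N_e/\mu\ \le\ c^2\ \le\ \max_e N_e/\mu .$$

It remains to show that the counts are close to $\mu$. This question involves neither the predictor, nor the features, nor the examples.

**Lemma 2.** *Let $\epsilon,\delta\in(0,1]$ and*
$$n\ \ge\ \frac{2\ell}{\epsilon^2}\ln\frac{\ell^2}{\delta}. \tag{2}$$
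*With probability at least $1-\delta$ over $\mathcal T\sim\mathcal U(G)^n$, every edge satisfies $|N_e-\mu|<\epsilon\mu$.*

Since $|\Gamma|\le2$, a factor close to one changes the margin by a small additive amount. This yields the theorem of Marchand et al.

**Theorem 3** ([1, Theorem 4])**.** *Let $\|\mathbf w\|=1$, $\epsilon>0$ and $\delta\in(0,1]$, and suppose that*
$$n\ \ge\ \frac{\ell^2}{\epsilon^2}\left(\frac1{16}+\frac12\ln\frac{8\sqrt n}{\delta}\right)^2. \tag{3}$$
*With probability at least $1-\delta$ over $\mathcal T\sim\mathcal U(G)^n$, some unit-norm conical combination $(\mathcal W,\mathbf q)$ on $\mathcal T$ satisfies*
$$\Gamma_{\mathcal T}(\mathcal W,\mathbf q,x,\mathbf y)\ \ge\ \frac{\Gamma(\mathbf w,x,\mathbf y)-2\epsilon}{\sqrt{1+\epsilon}}\qquad\forall(x,\mathbf y)\in\mathcal X\times\mathcal Y. \tag{4}$$

The proof in [1] restricts $\mathbf w$ to each tree, which amounts to dividing $\mathbf w_e$ by the expected count $\mu$ instead of the observed count $N_e$. This leaves an error in the score that must be bounded uniformly. The bound is obtained there from Gaussian prior and posterior distributions on the feature space, a Gaussian integral, Pinsker's inequality, Maurer's lemma and a change of measure. A second concentration argument then controls the normalization. With the observed counts the error is zero, and only the normalization remains.

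The present proof also covers two cases that the statement in [1] includes but its argument leaves aside. One is $\epsilon>1/2$. The other is that of negative margins, for which the normalizing factor must be bounded from above as well as from below.

## 4 A Multiplicative Guarantee with Fewer Trees

Combining the two lemmas directly gives more than Theorem 3 asks for.

**Corollary 4.** *Let $\epsilon,\delta\in(0,1]$ and let $n$ satisfy (2). With probability at least $1-\delta$ over $\mathcal T\sim\mathcal U(G)^n$, every unit-norm $\mathbf w$ admits a unit-norm conical combination on $\mathcal T$ with $F_{\mathcal T}=cF$ and $\Gamma_{\mathcal T}=c\,\Gamma$, for some $c\in[\sqrt{1-\epsilon},\sqrt{1+\epsilon}]$.*

Hence $O(\ell\ln(\ell/\delta))$ trees preserve any fixed fraction, less than one, of every positive margin, however small that margin is. One sample serves all predictors. For comparison, fewer than $\ell/2$ trees cannot even cover the edges of $G$.

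The combination also ranks the multilabels exactly as $\mathbf w$ does. With the same tie-breaking rule, it therefore has the same risk under every data distribution. The bound of [1, Theorem 5] for *learned* combinations is a separate statement, adapted there from the SVM literature, and we neither use nor reprove it.

## 5 Conclusion

The margin theorem for random spanning trees follows from one identity and one binomial tail estimate. Once the sampled trees cover the complete graph, they can express its score function exactly. The cost in margin is bounded by how unevenly they cover the edges, and for a nearly linear number of random trees this cost is small.

---

# Supplementary Material

## Lemma 1

*If $\|\mathbf w\|=1$ and all $N_e\ge1$, then some unit-norm conical combination has $F_{\mathcal T}=cF$ and $\Gamma_{\mathcal T}=c\,\Gamma$, where $c>0$ and $\min_eN_e/\mu\le c^2\le\max_eN_e/\mu$.*

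*Proof.* Define $c>0$ and $\mathbf v_1,\dots,\mathbf v_n$ by

$$\frac1{c^2}=\sum_{e\in G}\|\mathbf w_e\|^2\frac{\mu}{N_e},\qquad (\mathbf v_i)_e=\begin{cases}c\sqrt\mu\;\mathbf w_e/N_e&\text{if }e\in T_i,\\ 0&\text{otherwise.}\end{cases}$$

Each edge $e$ lies in exactly $N_e$ of the trees, so

$$\sum_i\|\mathbf v_i\|^2=c^2\sum_e\|\mathbf w_e\|^2\frac\mu{N_e}=1,\qquad \sum_i\mathbf v_i=c\sqrt\mu\;\mathbf w .$$

Equation (1) gives $F_{\mathcal T}=cF$, and hence $\Gamma_{\mathcal T}=c\,\Gamma$. Since $\sum_e\|\mathbf w_e\|^2=1$, the number $1/c^2$ is a weighted average of the numbers $\mu/N_e$. This gives the bounds on $c^2$. $\square$

## Lemma 2

*If $\epsilon,\delta\in(0,1]$ and (2) holds, then with probability at least $1-\delta$ every edge satisfies $|N_e-\mu|<\epsilon\mu$.*

*Proof.* By symmetry, a uniform spanning tree contains a given edge with probability $p=(\ell-1)/\binom\ell2=2/\ell$. The trees are independent, so $N_e$ is binomial with mean $np=\mu$. For $|\lambda|\le1$ we have $\exp(\lambda)\le1+\lambda+\lambda^2$, and therefore

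$$\mathbf E\exp(\lambda N_e)=\big(1-p+p\exp(\lambda)\big)^n\le\big(1+p(\lambda+\lambda^2)\big)^n\le\exp(\mu\lambda+\mu\lambda^2).$$

Markov's inequality with $\lambda=\pm\epsilon/2$ gives, for each sign,

$$\Pr\big(\pm(N_e-\mu)\ge\epsilon\mu\big)\le\exp\Big(\frac{\mu\epsilon^2}4-\frac{\mu\epsilon^2}2\Big)=\exp\Big(-\frac{n\epsilon^2}{2\ell}\Big)\le\frac\delta{\ell^2}.$$

A union bound over the two signs and the $\binom\ell2$ edges finishes the proof. $\square$

## Theorem 3

*If $\|\mathbf w\|=1$, $\epsilon>0$, $\delta\in(0,1]$ and (3) holds, then with probability at least $1-\delta$ some unit-norm conical combination satisfies (4).*

*Proof.* Let $L=\frac1{16}+\frac12\ln(8\sqrt n/\delta)$, so that (3) reads $n\ge\ell^2L^2/\epsilon^2$. Note that $L\ge\frac1{16}+\frac12\ln8>1.1$.

**The case $\epsilon\le1$.** We first check that (3) implies (2). Put $b=\ln(1/\delta)\ge0$. Since $n\ge\ell^2\ge4$, we have $L\ge\frac1{16}+\ln4+\frac b2\ge\sqrt2+\frac b2$. Thus $L^2\ge2+b$, and

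$$\frac{n\epsilon^2}{2\ell}\ \ge\ \frac{\ell L^2}2\ \ge\ \ell+b\ \ge\ 2\ln\ell+b\ =\ \ln\frac{\ell^2}\delta .$$

By Lemma 2, with probability at least $1-\delta$ all the ratios $N_e/\mu$ lie in $(1-\epsilon,1+\epsilon)$. In particular, every edge is covered. Lemma 1 then gives a combination with $\Gamma_{\mathcal T}=c\,\Gamma$ and $1-\epsilon\le c^2\le1+\epsilon$. The number $t=c\sqrt{1+\epsilon}$ satisfies $(1-\epsilon)^2\le t^2\le(1+\epsilon)^2$, so $|t-1|\le\epsilon$. As $|\Gamma|\le2$, we obtain at every $(x,\mathbf y)$

$$\sqrt{1+\epsilon}\;\Gamma_{\mathcal T}\ =\ t\,\Gamma\ \ge\ \Gamma-2\epsilon, \tag{5}$$

which is (4).

**The case $\epsilon>1$.** Here the right side of (4) is at most $-2(\epsilon-1)/\sqrt{1+\epsilon}<0$, and we show that every sample works.

- If $\ell=2$, every tree equals $G$. Lemma 1 applies with $c=1$, and (5) holds because $|\sqrt{1+\epsilon}-1|\le\epsilon$.
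- If $\epsilon\ge3$, then $(\epsilon-1)^2\ge1+\epsilon$. The right side of (4) is then at most $-2$, so any combination will do.
- If $\ell\ge3$ and $\epsilon<3$, then (3) gives $n>1.21\,\ell^2/9>\ell^2/8$. Hence $n>\ell/2$ (for $\ell=3$, because $n$ is an integer). So $n(\ell-1)>\binom\ell2$, and two trees $T_i,T_j$ with $i\ne j$ share an edge. Choose $\mathbf v_i=-\mathbf v_j$ supported on that edge, each of squared norm $1/2$, and set the other vectors to zero. By (1), $F_{\mathcal T}=0$, so $\Gamma_{\mathcal T}=0$ and (4) holds. $\square$

## Corollary 4

*If $\epsilon,\delta\in(0,1]$ and (2) holds, then with probability at least $1-\delta$ every unit-norm $\mathbf w$ admits a unit-norm conical combination with $F_{\mathcal T}=cF$, $\Gamma_{\mathcal T}=c\,\Gamma$ and $c\in[\sqrt{1-\epsilon},\sqrt{1+\epsilon}]$.*

*Proof.* The event of Lemma 2 does not depend on $\mathbf w$. On that event, apply Lemma 1 to each $\mathbf w$. $\square$
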